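# Two Trees Suffice: A Depth Threshold for Continuous Treatment Assignment under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A service that spreads a budget over its users often wants a rule it can read, such as a shallow decision tree with one treatment intensity per leaf. We determine, up to logarithmic factors, how many experimental units are needed to come within $\varepsilon$ of the best budget-feasible tree of depth $D$. Value is concave and cost is convex in the intensity, and no functional form is assumed. The answer depends on the depth of the tree that may be returned, and it changes at a single point. At **every depth from $D$ to $2D-1$** the minimax sample complexity is $2^D\varepsilon^{-5/2}$, even for fully adaptive experiments. **At depth $2D$ it falls to $2^D\varepsilon^{-2}$**, as for a binary treatment. The faster rate is attained by the average of just two trees. The same holds beyond trees: for any finite policy class, one can learn at the root-$n$ rate an average of two members that matches the best member. The lower bound holds when costs are known and value is a vanishing perturbation of a known power law.

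## 1 Introduction

Suppose an advertiser must choose a bid multiplier for each of a few user cohorts without raising total spend. Higher bids buy more value, at a decreasing rate. The advertiser knows neither the response curves nor the right cohorts, and has to learn both from randomized traffic. Betlei et al. (2026) address this with UVET, a greedy tree that fits a power law in each leaf and equalizes marginal costs. Their guarantees concern a fixed partition. They leave open how to compete with the best partition and how much data this takes, and they note that power laws are a stronger assumption than diminishing returns.

Existing guarantees are of three kinds. *Parametric methods* reach regret $n^{-1/2}$ from $n$ units by fixing the form of the response (Demirer et al., 2019; Zhang et al., 2026). *Smoothing methods* drop that assumption but give only $n^{-1/3}$ for Lipschitz responses (Krishnamurthy et al., 2019; Ai et al., 2024). *Convex bandit methods* reach $n^{-1/2}$ from concavity, but their treatments are built from weighted averages over the whole policy class (Bubeck et al., 2017; Saha et al., 2021), so the result is no longer a small tree.

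We ask whether a readable rule can be learned at the parametric rate from diminishing returns alone. A tree of the benchmark's depth cannot. A *merged partition*, the intersection of two trees that Betlei et al. use as a heuristic, can, and no smaller depth is enough.

**Contributions**

- **Two policies suffice (algorithm).** For any $N$ policies, $\tilde O(\varepsilon^{-2}\log N)$ units yield an average of two of them that matches the best feasible one.
- **The rate for one policy (algorithm).** If a member of the class must be returned, $\tilde O(\varepsilon^{-5/2}\log N)$ units suffice.
- **A sharp depth threshold (lower bound).** The second bound is tight for trees, and remains tight when the returned tree may have depth $2D-1$.

Appendix A discusses related work and the origin of our tools. Appendices B and C contain the proofs.

## 2 Problem formulation

### 2.1 Cost-constrained assignment

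Users have i.i.d. features $X\in\mathbb R^d$ with unknown law. A user with features $x$ who receives intensity $\alpha\in A=[1/2,3/2]$ yields a value and a cost in $[0,1]$, with means $v(x,\alpha)$ and $c(x,\alpha)$. For a policy $\pi:\mathbb R^d\to A$, write
$$V(\pi)=\mathbb E\,v(X,\pi(X)),\qquad C(\pi)=\mathbb E\,c(X,\pi(X)).$$

Let $\mathcal T_D$ be the trees of depth at most $D$, with splits $\{x_i\le s\}$ and one intensity per leaf. Given a budget $B$ that some such tree meets, set
$$\mathrm{OPT}_D=\sup\{V(\pi):\pi\in\mathcal T_D,\ C(\pi)\le B\}.$$
A policy is *$\varepsilon$-optimal* if $V(\pi)\ge\mathrm{OPT}_D-\varepsilon$ and $C(\pi)\le B+\varepsilon$.

**Diminishing returns assumption** For every $x$, the function $v(x,\cdot)$ is concave, $c(x,\cdot)$ is convex, and both are 1-Lipschitz. The dependence on $x$ is arbitrary.

After scaling the outcomes, this covers all mixtures of power laws with value elasticity in $[0,1]$ and bounded cost elasticity at least one. Every leaf in Table 16 of Betlei et al. (2026) is of this kind. The assumption makes $V$ concave and $C$ convex under pointwise averaging of policies.

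### 2.2 Sample complexity

An experiment treats $n$ users in turn. Each intensity may depend on the user's features and on all earlier observations. The experiment is *one-shot* if intensities do not depend on outcomes. Let $n(D,D')$ be the least $n$ for which some experiment returns an $\varepsilon$-optimal tree in $\mathcal T_{D'}$ with probability at least $2/3$ on every instance. It is nonincreasing in $D'$.

Throughout, $\varepsilon$ is below a small absolute constant, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants. Put $\Gamma=2^D\log(2^Dd/\varepsilon)$.

**Theorem 1 (Depth threshold).**

*(a) For all $d,D\ge1$,*
$$n(D,2D)\lesssim \frac{\Gamma\log\Gamma\,\log(1/\varepsilon)}{\varepsilon^{2}},\qquad n(D,D)\lesssim\frac{\Gamma\log\Gamma}{\varepsilon^{5/2}}.$$

*(b) If $D\ge2$ and $d\ge(2^D/\varepsilon)^{25}$, then*
$$n(D,2D-1)\gtrsim\frac{\Gamma}{\varepsilon^{5/2}}.$$

*(c) If $d\ge D\ge1$, then $n(D,D)\gtrsim\varepsilon^{-5/2}$.*

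Below depth $2D$, parts (a) and (b) differ only by the factor $\log\Gamma$. Part (c) shows that the exponent $5/2$ already arises for one split on one feature. Standard arguments give two reference points.

**Proposition 1.** *Let $d\ge D$, and allow any policy as output. Every experiment needs $\gtrsim2^D\varepsilon^{-2}$ units. One-shot experiments need $\gtrsim2^D\varepsilon^{-3}$ units, and $\lesssim\Gamma\varepsilon^{-3}$ suffice, even with output in $\mathcal T_D$.*

With polynomially many features, and up to logarithms, the worst-case rates are therefore as follows.

| Experiment | Depth returned | Units needed | Regret for fixed $D$ |
|---|---|---|---|
| One-shot | $D$ or more | $2^D\varepsilon^{-3}$ | $n^{-1/3}$ |
| Adaptive | $D,\dots,2D-1$ | $2^D\varepsilon^{-5/2}$ | $n^{-2/5}$ |
| Adaptive | $2D$ or more | $2^D\varepsilon^{-2}$ | $n^{-1/2}$ |

## 3 The elimination approach

The upper bounds follow from a result about arbitrary classes.

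**Theorem 2 (Finite classes).** *Let $\Pi$ be a set of $N$ policies, and let $\pi^*$ maximize $V$ over $\{\pi\in\Pi:C(\pi)\le B\}$. Let $\delta\in(0,1)$ and $T=\lceil8\ln(2N/\delta)\rceil$. In $T$ rounds of experimentation one can find $\hat\pi$ with $V(\hat\pi)\ge V(\pi^*)-\varepsilon$ and $C(\hat\pi)\le B+\varepsilon$, with probability at least $1-\delta$, in either of two forms:*

1. *$\hat\pi=(\pi+\sigma)/2$ with $\pi,\sigma\in\Pi$, from $\lesssim T\log(T/\delta)\,\varepsilon^{-2}\log(1/\varepsilon)$ units;*
2. *$\hat\pi\in\Pi$, from $\lesssim T\log(T/\delta)\,\varepsilon^{-5/2}$ units.*

Set $\eta=\varepsilon/5$. We keep a set $\mathcal S\subseteq\Pi$ of surviving policies and discard a constant fraction in each round.

### 3.1 Optimistic scores

Given $\mathcal S$, a *probe* draws a random *challenger* $\pi^\circ$ and, independently, some random *pivots*. The pivots determine a randomized treatment rule, and two scores $U^v(\sigma),U^c(\sigma)$ for each $\sigma\in\mathcal S$. Let $q(\pi)=V(\pi)$ if $C(\pi)\le B+3\eta$, and $q(\pi)=-\infty$ otherwise. The probe is *valid with range $R\ge1$* if it has three properties.

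- **(P1) Optimism.** Always $U^v(\sigma)\ge V(\sigma)$ and $U^c(\sigma)\le C(\sigma)$.
- **(P2) Domination.** Let $\sigma$ be an independent uniform draw from $\mathcal S$. With probability at least $1/4$ it is *dominated*, meaning that $U^c(\sigma)>B+2\eta$ or $U^v(\sigma)\le q(\pi^\circ)+\eta$.
- **(P3) Estimability.** Given the pivots, one unit treated by the rule provides, for each score, an estimate $Z$ with bias at most $\eta/2$, $|Z|\le R$ and $\mathbb E|Z|\le3$.

### 3.2 A probe with one pivot

Fit a least-squares line to $V$ along the segment from $\pi$ to $\sigma$, and read it off at $\sigma$. This gives
$$U^v_\pi(\sigma)=\int_0^1(6t-2)\,V\big((1-t)\pi+t\sigma\big)\,dt.\tag{1}$$
Define $U^c_\pi(\sigma)$ in the same way from $C$.

**Proposition 2 (Extrapolation from both ends).** *For all policies $\pi,\sigma$,*
$$U^v_\pi(\sigma)\ge V(\sigma),\qquad U^v_\pi(\sigma)+U^v_\sigma(\pi)\le2V\Big(\frac{\pi+\sigma}2\Big).$$
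*The reverse inequalities hold for cost.*

Either score may badly overestimate its policy. However, if both are high, then the average policy really is good. We can therefore make progress without evaluating either endpoint.

**Proposition 3.** *Take one uniform pivot $\pi\in\mathcal S$ with the scores (1). Let the challenger be the average of two further independent uniform draws. This defines a valid probe with $R\lesssim\log(1/\eta)$.*

### 3.3 A probe with many pivots

When averages cannot be returned, the scores must be accurate. Let $M=\lceil4/\sqrt\eta\rceil$, and draw pivots $\pi_1,\dots,\pi_M$ independently and uniformly from $\mathcal S$. The *knots* at $x$ are $\pi_1(x),\dots,\pi_M(x)$ together with the grid $\{1/2+i/M:0\le i\le M\}$.

For $f:A\to\mathbb R$, put $\bar f=f$ at the knots. At a point $\alpha=(1-\theta)l+\theta r$ strictly between consecutive knots $l<r$, put
$$\bar f(\alpha)=2f\Big(\frac{l+r}2\Big)-\theta f(l)-(1-\theta)f(r).\tag{2}$$
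Apply this to $v(x,\cdot)$ and $c(x,\cdot)$, and set $U^v(\sigma)=\mathbb E\,\bar v(X,\sigma(X))$ and $U^c(\sigma)=\mathbb E\,\bar c(X,\sigma(X))$.

**Proposition 4.** *With a uniform challenger from $\mathcal S$, this defines a valid probe with $R\lesssim\eta^{-1/2}$.*

### 3.4 The algorithm

**Algorithm 1: Elimination by optimistic scores**

**Input:** class $\Pi$, budget $B$, a valid probe, batch size $n_1\asymp R\eta^{-2}\log(T/\delta)$.

1. Set $\mathcal S\leftarrow\Pi$ and $L\leftarrow-\infty$, and let $\hat\pi\in\Pi$ be arbitrary.
2. Repeat $T$ times, or until $\mathcal S$ is empty:
   - Draw the challenger $\pi^\circ$ and the pivots.
   - Run $\pi^\circ$ on $n_1$ new units, obtaining mean outcomes $\hat V,\hat C$.
   - If $\hat C\le B+4\eta$ and $\hat V>L$, set $\hat\pi\leftarrow\pi^\circ$ and $L\leftarrow\hat V$.
   - Run the probe's rule on $n_1$ new units, and average the estimates into $\hat U^v,\hat U^c$.
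   - Remove every $\sigma$ with $\hat U^c(\sigma)>B+\eta$ or $\hat U^v(\sigma)\le L+3\eta$.
3. **Return** $\hat\pi$.

## 4 Lower bounds

### 4.1 A power law under which many trees tie

Let the cost be exactly $\alpha/2$, and let $B=1/2$, the cost of the reference intensity $\alpha=1$. Define
$$H(u)=\min\{2u,\ \sqrt{u(1-u)},\ 2(1-u)\},\qquad\varphi=-H'.$$
Then $|\varphi|\le2$ and $\int_0^1\varphi=0$. Each user has a uniform variable $U\in[0,1]$, an independent sign $\chi$ specified below, and a responsiveness
$$W=y_0+\chi\varphi(U)/10,\qquad y_0=\sqrt{0.99}.$$
In the *base instance*, value is Bernoulli with mean $v_0(x,\alpha)=\frac12\mathbb E[W\mid X=x]\sqrt\alpha$.

Splitting $U$ at a threshold $u$ explains the following amount of the variance of $\varphi(U)$:
$$\frac{H(u)^2}{u}+\frac{H(u)^2}{1-u}\le1,\quad\text{with equality for }u\in[1/5,4/5].\tag{3}$$
All these thresholds are equally good, but they call for different intensities. A small bump at one intensity will break the tie.

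Fix a smooth $\Psi$ supported in $(-1,1)$ with $\Psi(z)=1+z$ for $|z|\le1/2$. Let $K\ge1$ bound $|\Psi|$, $|\Psi'|$ and $|\Psi''|$. Put
$$\kappa=\sqrt{50\varepsilon},\qquad h=4K\kappa,\qquad m=\lfloor1/(20h)\rfloor\asymp\varepsilon^{-1/2},\qquad\varepsilon_1=200K^2\varepsilon.$$
For $j=1,\dots,m$, let
$$t_j=1+20hj,\qquad u_j=\frac{t_j^2}{1+t_j^2},\qquad y_j=y_0+\frac{t_j}{10}.$$
Then $t_j\in(1,2]$, $u_j\in(1/2,4/5]$, and
$$\mathbb E[\varphi(U)\mid U>u_j]=t_j,\qquad\mathbb E[\varphi(U)\mid U\le u_j]=-1/t_j.\tag{4}$$
The *windows* $I_j=(y_j-h,y_j+h)$ are disjoint. An instance *planted at $j$* has Bernoulli values with mean
$$v(x,\alpha)=v_0(x,\alpha)+\tfrac12S(x)\,\beta_j(\sqrt\alpha),\qquad\beta_j(y)=\kappa h\,\Psi\Big(\frac{y-y_j}h\Big),\tag{5}$$
where $S(x)\in\{\pm1\}$. Note that $|\beta_j|\le\varepsilon_1$.

### 4.2 Two populations

Features that are not mentioned below are constant.

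**Population I (few features)** The features are $U$ and $D-1$ independent uniform signs. Let $\chi$ be the product of these signs, and let $S\equiv1$. Set $D'=D$.

**Population II (many features)** Let $D\ge2$, $\chi\equiv1$ and $w=\lfloor\sqrt{d/(mD)}\rfloor$. Set $D'=2D-1$.

For each $j\le m$, form a graph with a source, $D-1$ layers of $w$ vertices, and a sink, joining consecutive levels completely. Each user labels the source $+1$ and the interior vertices with independent uniform signs. The sink has label $+1$ if $U>u_j$ and $-1$ otherwise. Every edge gives one feature, the product of its two labels. This uses at most $mDw^2\le d$ features, and they determine all the labels.

The sign $S$ is defined by a *route*. For each string $g\in\{\pm1\}^i$ with $0\le i\le D-2$, the route names a vertex $k_g$ in layer $i+1$ of graph $j$. Starting from the empty string, repeatedly append the label of $k_g$ to $g$. The string obtained after $D-2$ steps is the user's *cell*. For a user in cell $g$, let $S(x)$ be the label of $k_g$, which lies in the last layer.

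### 4.3 A good tree must find the window

**Proposition 5 (Ties).** *In both populations, every tree of depth at most $D'$ satisfies $\mathbb E\big[\mathbb E[W\mid\mathrm{leaf}]^2\big]\le1$.*

This is the source of the threshold. In Population II, reading one sink takes $D$ splits, and reading two takes $2D$.

**Proposition 6 (Locating the bump).** *Every instance planted at $j$ satisfies the diminishing returns assumption, with increasing value. In that instance, every $\varepsilon$-optimal $\pi\in\mathcal T_{D'}$ has*
$$\omega_j(\pi):=\mathbb P\big(\sqrt{\pi(X)}\in I_j\big)\ge\frac1{200K^2}.$$

The experiment must therefore search $m\asymp\varepsilon^{-1/2}$ windows. Checking one takes about $\varepsilon^{-2}$ units in Population I. In Population II, evidence appears only after about $\varepsilon^{-2}\log w$ units from one cell are treated in the right window. The route hides the cells, so the experiment must pay this for all $2^{D-2}$ of them. Appendix C.3 makes this precise.

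## 5 Discussion

**Near power laws.** The responses (5) differ from a known power law by $O(\varepsilon)$ in level and $O(\sqrt\varepsilon)$ in elasticity, and they have bounded second derivatives. The barrier therefore needs neither kinks nor unknown costs.

**Averaging and randomizing.** The proof of Proposition 6 also applies to a lottery over trees, by Jensen's inequality. Randomizing among depth-$(2D-1)$ trees, or among levels within a leaf as an LP allocator does, cannot improve the exponent. Averaging the *intensities* of two trees does.

**Hard budgets.** Suppose the constant policy $1/2$ costs at most $B-\gamma$. Blending the output with it, with weight $\varepsilon/(\varepsilon+\gamma)$, meets the budget exactly by convexity. This keeps the partition and loses at most $\varepsilon/\gamma$ in value.

## 6 Conclusion

Diminishing returns can replace a parametric response model with no loss in rate, up to logarithms, under two conditions. The experiment must be adaptive, and the returned tree must be allowed twice the depth of the benchmark. Dropping either condition costs a power of $1/\varepsilon$.

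**Limitations** The results are statistical and worst-case. Algorithm 1 enumerates the class, which takes polynomial time only for fixed $D$, and it uses $O(\Gamma)$ rounds. Theorem 1(b) needs many features, and we do not know the threshold for fixed $d$. Value and cost must be concave and convex on a common intensity scale, which is more than asking that value be concave in cost for each user.

## A Related Work

**Trees and budgeted allocation** With finitely many treatments, a single tree can be learned at the root-$n$ rate (Zhou et al., 2023), so no depth threshold arises. Casacuberta and Hardt (2026) obtain faster rates for binary allocation over fixed groups with regularly distributed effects. Intersecting tree partitions is a step in the method of Tu et al. (2021).

**Continuous treatments** Kernel methods (Kallus and Zhou, 2018; Ai et al., 2024) have rates set by smoothness, and need two derivatives to reach $n^{-2/5}$. Theorem 2 reaches that rate without differentiability. Theorem 1 shows that adaptivity cannot improve it for a single tree.

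**Convex bandits and convex regression** The closest root-$n$ result is that of Saha et al. (2021), who extend the one-dimensional kernel of Bubeck et al. (2017) to contexts. It has no budget and gives no bound on how many policies are combined. Smoothing along segments from a center, at logarithmic variance, comes from these works. Our score (1) uses a signed weight and centers on a single policy.

Simchowitz et al. (2018) estimate one convex curve in the supremum norm. There, $\varepsilon^{-5/2}$ appears for quadratics and $\varepsilon^{-3}$ for passive designs. Formula (2) rests on their midpoint lemma. *Optimizing* one curve needs only about $\varepsilon^{-2}$ samples, so their lower bound does not imply ours. Duchi et al. (2018) study the cost of limited adaptivity, and Proposition 1 is in their spirit.

**Aggregation** In least-squares regression, selecting one function is suboptimal and combining two is optimal (Audibert, 2007; Gaïffas and Lecué, 2011). That phenomenon relies on strong convexity and full feedback, and we have neither. To our knowledge, the two-policy guarantee, the rate for one policy and the depth threshold are new.

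**Combinatorial tools** Discarding the candidates beaten by a pivot is the classical argument for dominating sets in tournaments (see Megiddo and Vishkin, 1988). Proposition 4 uses a leave-one-out count as in Gärtner and Welzl (2001). Population II uses the connectivity secret-sharing scheme of Benaloh and Rudich (see Beimel, 2011).

## B Proofs of the Upper Bounds

### B.1 The probe with one pivot

*Proof of Proposition 2.* The function $g(t)=V((1-t)\pi+t\sigma)$ is concave. Let $\ell$ be the affine function that agrees with $g$ at $1/3$ and $1$. Then $g-\ell$ is nonpositive on $[0,1/3]$ and nonnegative on $[1/3,1]$, as is $6t-2$. Since $\int_0^1(6t-2)\,dt=\int_0^1t(6t-2)\,dt=1$,
$$U^v_\pi(\sigma)\ge\int_0^1(6t-2)\ell(t)\,dt=\ell(1)=V(\sigma).$$
Next, $U^v_\sigma(\pi)=\int_0^1(4-6t)g(t)\,dt$. The two scores thus sum to $2\int_0^1g$, which is at most $2g(1/2)$ by Jensen's inequality. For cost, apply the same argument to $-C$. □

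*Proof of Proposition 3.* (P1) is part of Proposition 2.

**Step 1 (domination).** The policy $\bar\pi=(\pi+\sigma)/2$ and the challenger are i.i.d. Hence $q(\bar\pi)\le q(\pi^\circ)$ with probability at least $1/2$. On this event, Proposition 2 gives one of two conclusions.

- If $C(\bar\pi)>B+3\eta$, then one of $U^c_\pi(\sigma)$ and $U^c_\sigma(\pi)$ exceeds $B+2\eta$.
- Otherwise $V(\bar\pi)\le q(\pi^\circ)$, and one of $U^v_\pi(\sigma)$ and $U^v_\sigma(\pi)$ is at most $q(\pi^\circ)$.

So $\sigma$ is dominated under pivot $\pi$, or $\pi$ is dominated under pivot $\sigma$. These two events are equally likely, so each has probability at least $1/4$.

**Step 2 (treatment rule).** With probability $1/2$, assign $\pi(x)$. Spread the remaining mass $1/2$ over $A$ with density $p_x(\alpha)$ proportional to $1/(|\alpha-\pi(x)|+\eta)$. Then
$$1/p_x(\alpha)\le4\ln(1+1/\eta)\,\big(|\alpha-\pi(x)|+\eta\big).$$

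**Step 3 (estimates).** Let $Y$ be the relevant outcome and $\Delta=|\sigma(x)-\pi(x)|$.

Suppose $\Delta\ge\eta/4$. If $\alpha=(1-t)\pi(x)+t\sigma(x)$ with $t\in(0,1]$, set
$$Z=\frac{(6t-2)\,Y}{\Delta\,p_x(\alpha)},$$
and otherwise set $Z=0$. This is unbiased for the contribution of $x$ to (1). Also $|Z|\le80\ln(1+1/\eta)$ and $\mathbb E[|Z|\mid x]\le\int_0^1|6t-2|\,dt=5/3$.

Suppose $\Delta<\eta/4$. Set $Z=2Y\mathbf 1\{\alpha=\pi(x)\}$. By the Lipschitz condition, the bias is at most $(5/3)\Delta<\eta/2$. □

### B.2 The probe with many pivots

*Proof of Proposition 4.* Fix $x$, and let $f$ be $v(x,\cdot)$ or $-c(x,\cdot)$. The measure $\nu=-f''$ on the interior of $A$ is nonnegative and has mass at most $2$.

**Step 1 (one gap).** Let $\alpha$ lie between consecutive knots $l<r$, with midpoint $z$. Let $e$ be $f$ minus its chord on $[l,r]$. Then (2) gives
$$\bar f(\alpha)-f(\alpha)=2e(z)-e(\alpha).$$
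The function $e$ is concave and vanishes at $l$ and $r$. The point $z$ is a convex combination of $\alpha$ and one endpoint, with weight at least $1/2$ on $\alpha$. Hence $0\le e(\alpha)\le2e(z)$, which proves (P1). Moreover,
$$\bar f(\alpha)-f(\alpha)\le2e(z)\le\frac{r-l}2\big(f'(l+)-f'(r-)\big)\le\frac{\nu((l,r))}{2M}.$$

**Step 2 (leave one out).** The points $a_0=\sigma(x)$ and $a_i=\pi_i(x)$, $1\le i\le M$, are exchangeable. Let $J_i$ be the open gap containing $a_i$ when the knots are the grid and the other $M$ points. Let $J_i$ be empty if $a_i$ is one of those knots.

If a point lies in $J_i$, then no other $a_k$ lies weakly between it and $a_i$. Each point therefore belongs to at most two of the $J_i$, and $\sum_i\nu(J_i)\le4$. By exchangeability $\mathbb E\,\nu(J_0)\le4/(M+1)$, so
$$\mathbb E\big[\bar f(a_0)-f(a_0)\big]\le2/M^2.$$

**Step 3 (domination).** Integrate over $x$. The nonnegative quantity
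$$\big(U^v(\sigma)-V(\sigma)\big)+\big(C(\sigma)-U^c(\sigma)\big)$$
has mean at most $4/M^2\le\eta/4$, so it is at most $\eta$ with probability at least $3/4$. Also $q(\sigma)\le q(\pi^\circ)$ with probability at least $1/2$. Both hold with probability at least $1/4$. In that case, either $C(\sigma)>B+3\eta$ and so $U^c(\sigma)>B+2\eta$, or $U^v(\sigma)\le V(\sigma)+\eta\le q(\pi^\circ)+\eta$.

**Step 4 (estimates).** Assign a uniform point among the knots and the midpoints of the gaps. There are at most $4M+1$ such points. The value $\bar f(\sigma(x))$ is a combination of values of $f$ at these points, with absolute coefficients summing to at most $3$. Inverse propensity weighting thus gives an unbiased $Z$ with $|Z|\le2(4M+1)$ and $\mathbb E|Z|\le3$. □

### B.3 Elimination

*Proof of Theorem 2.* Run Algorithm 1 with either probe.

**Step 1 (accuracy).** By (P3), $\mathbb EZ^2\le3R$. Condition on the past, the challenger and the pivots. By Bernstein's inequality, the batch size can be chosen so that any one of $\hat V,\hat C,\hat U^v(\sigma),\hat U^c(\sigma)$ errs by more than $\eta$ with probability at most $\delta_0=\delta/(40T)$. We take no union bound over $\sigma$.

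**Step 2 (progress).** Suppose $\sigma$ is dominated and these four estimates are accurate. If $U^c(\sigma)>B+2\eta$, then $\sigma$ is removed by the cost test. Otherwise $q(\pi^\circ)$ is finite, so $\hat C\le B+4\eta$ and the updated $L$ is at least $q(\pi^\circ)-\eta$. Then
$$\hat U^v(\sigma)\le q(\pi^\circ)+2\eta\le L+3\eta,$$
and $\sigma$ is again removed.

Each round thus removes an expected fraction at least $1/4-4\delta_0\ge1/8$ of $\mathcal S$. After $T$ rounds, $\mathcal S$ is nonempty with probability at most $N(7/8)^T\le\delta/2$.

**Step 3 (correctness).** With probability at least $1-\delta/2-4T\delta_0\ge1-\delta$, the set $\mathcal S$ is emptied and all estimates for the challengers and for $\pi^*$ are accurate. By (P1), $\hat U^c(\pi^*)\le B+\eta$, so $\pi^*$ is removed by the value test. At that moment
$$L\ge\hat U^v(\pi^*)-3\eta\ge V(\pi^*)-4\eta.$$
Since $L$ never decreases, the output satisfies $V(\hat\pi)\ge V(\pi^*)-5\eta$ and $C(\hat\pi)\le B+5\eta$. It is a challenger, so it has the required form. At most $2Tn_1$ units are used. □

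### B.4 From finite classes to trees

*Proof of Theorem 1(a).* Let $\zeta=\varepsilon/8$. Record the features of $n_0=\lceil2^D\zeta^{-1}\ln(6\cdot2^D)\rceil$ units. Let $\Pi$ consist of the trees in $\mathcal T_D$ whose thresholds are recorded values or $-\infty$, and whose intensities lie on a grid of mesh at most $\zeta$. Then $\log|\Pi|\lesssim\Gamma$.

Fix a feasible tree with value at least $\mathrm{OPT}_D-\zeta$. Lower each threshold $s$, on feature $i$, to the largest available $s'\le s$. If $\mathbb P(s'<X_i\le s)>\zeta2^{-D}$, then the sample missed the shortest interval $[s_0,s]$ of mass at least $\zeta2^{-D}$. This happens for some split with probability at most $2^D(1-\zeta2^{-D})^{n_0}\le1/6$.

Otherwise, at most a fraction $\zeta$ of users change leaf. Rounding the intensities then gives a member of $\Pi$ with value at least $\mathrm{OPT}_D-3\zeta$ and cost at most $B+2\zeta$.

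Apply Theorem 2 with budget $B+2\zeta$, accuracy $\varepsilon/2$ and $\delta=1/6$. The average of two trees in $\mathcal T_D$ lies in $\mathcal T_{2D}$: attach a copy of the second to each leaf of the first. □

## C Proofs of the Lower Bounds

### C.1 Ties

*Proof of Proposition 5.* Since $\mathbb E[\chi\varphi(U)]=0$ and $y_0^2+1/100=1$, it suffices to show
$$\mathbb E\big[\mathbb E[\chi\varphi(U)\mid\mathrm{leaf}]^2\big]\le1.\tag{6}$$

**Step 1 (Population I).** A leaf that leaves some sign undetermined has conditional mean zero. A leaf that fixes all $D-1$ signs has at most one split on $U$ along its path. So for each vector of signs, the contributing leaves are among the two sides of one threshold, namely the first one met when following that vector. Now (3) gives (6).

**Step 2 (one leaf in Population II).** A leaf $\ell$ fixes at most $2D-1$ edge features. Given $U$, the graphs are independent.

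Suppose the fixed edges of graph $j$ do not connect its source to its sink. Flipping all labels in the sink's component preserves those features and reverses the sink. Their conditional law therefore does not depend on $U$.

If they do connect the source to the sink, they determine the sink's label. This takes at least $D$ edges, so it occurs in at most one graph. Consequently
$$\mathbb P(\ell\mid U)=\lambda_\ell\,\mathbf 1\{U\in E_\ell\},$$
where $\lambda_\ell\ge0$ and $E_\ell$ is $[0,1]$, $[0,u_j]$ or $(u_j,1]$ for some $j$.

**Step 3 (summing over leaves).** These functions of $U$ sum to one, so their sum has no jump at $u_j$. The leaves with $E_\ell=[0,u_j]$ and those with $E_\ell=(u_j,1]$ thus have the same total weight $\lambda^{(j)}$, and $\sum_j\lambda^{(j)}\le1$. By (3), the left side of (6) equals
$$\sum_\ell\frac{\lambda_\ell}{|E_\ell|}\Big(\int_{E_\ell}\varphi\Big)^2=\sum_j\lambda^{(j)}\le1.\qquad\square$$

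### C.2 Locating the bump

*Proof of Proposition 6.*

**Step 1 (the instances are admissible).** Write $v=F(y)/2$, where $y=\sqrt\alpha$ and $F(y)=\mathbb E[W\mid X=x]\,y+S(x)\beta_j(y)$. We have $W\in[0.79,1.2]$, $|\beta_j''|\le1/4$ and, for small $\varepsilon$, $|\beta_j'|\le1/4$. Hence $F'\in[1/2,3/2]$ and
$$\partial_\alpha v=\frac{F'}{4y}\in(0,1),\qquad\partial_\alpha^2v=\frac{yF''-F'}{8y^3}<0.$$
For small $\varepsilon$, both $v$ and $v_0$ lie in $[1/4,3/4]$.

**Step 2 (a good tree in Population I).** Let $\mu$ be the mean of $W$ given the signs and $\mathbf 1\{U>u_j\}$. By (3), $\mathbb E\mu^2=1$, so $\pi=\mu^2$ is a feasible tree of depth $D$. By (4), $\mu=y_j$ with probability at least $1/10$. Otherwise $\mu\le y_0+1/10$, which is outside $I_j$. Thus
$$2\,\mathrm{OPT}_D\ge1+\kappa h/10\ge1+4\varepsilon.$$

**Step 3 (a good tree in Population II).** Follow the route from the source and finish at the sink. Each edge reveals the next label, so $D$ splits determine both $S$ and $Z=\mathbf 1\{U>u_j\}$. Let $\mu=\mathbb E[W\mid Z]$ and $p=\mathbb EZ\ge1/5$, and define a tree by
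$$\sqrt\pi=\frac{\mu+\kappa SZ}{\sqrt{1+p\kappa^2}}.$$
Its intensities lie in $A$ for small $\varepsilon$. The sign $S$ is uniform and independent of $U$, and $\mathbb E\mu^2=1$. Hence $\mathbb E\pi=1$, and $\pi$ is feasible.

If $Z=0$, then $\sqrt\pi\notin I_j$. If $Z=1$, then $|\sqrt\pi-y_j|\le2\kappa\le h/2$, and in this range $\beta_j(y)=\kappa h+\kappa(y-y_j)$. Therefore
$$2V(\pi)=\frac{1}{\sqrt{1+p\kappa^2}}+\frac{p\kappa^2}{\sqrt{1+p\kappa^2}}\ge\sqrt{1+10\varepsilon}\ge1+4\varepsilon.$$

**Step 4 (any $\varepsilon$-optimal tree).** Such a tree has $\mathbb E\pi\le1+2\varepsilon$ and, by Steps 2 and 3, $2V(\pi)\ge1+2\varepsilon$. By Proposition 5 and the Cauchy–Schwarz inequality,
$$2V(\pi)\le\sqrt{\mathbb E\pi}+\varepsilon_1\omega_j(\pi)\le1+\varepsilon+\varepsilon_1\omega_j(\pi).$$
Hence $\omega_j(\pi)\ge\varepsilon/\varepsilon_1=1/(200K^2)$. □

### C.3 The cost of the search

Fix a procedure that uses $n$ units and returns an $\varepsilon$-optimal tree in $\mathcal T_{D'}$ with probability at least $2/3$. Let $P_0$ be the law of its observations and output in the base instance. Let $Q_j$ be any mixture of its laws in instances planted at $j$.

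The windows are disjoint, so any output has $\omega_j\ge1/(200K^2)$ for at most $200K^2$ indices $j$. Proposition 6 then gives, for small $\varepsilon$,
$$\frac1m\sum_{j=1}^m\mathrm{TV}(P_0,Q_j)\ge\frac23-\frac{200K^2}m\ge\frac12.\tag{7}$$

*Proof of Theorem 1(c).* Use Population I. Let $N_j$ count the units with $\sqrt{\alpha_t}\in I_j$. On these units the Bernoulli means differ by at most $\varepsilon_1/2$, and elsewhere they agree. The chain rule gives $\mathrm{KL}(P_0\|Q_j)\le2\varepsilon_1^2\,\mathbb E_0N_j$. Since $\sum_jN_j\le n$, the inequalities of Pinsker and Jensen bound the left side of (7) by $\varepsilon_1\sqrt{n/m}$. Thus $n\ge m/(4\varepsilon_1^2)\gtrsim\varepsilon^{-5/2}$. □

*Proof of Theorem 1(b).* Use Population II, which has $G=2^{D-2}$ cells. For small $\varepsilon$ we have $mD\le d^{1/25}/4$, so
$$w\ge d^{12/25}\ge(2^D/\varepsilon)^{12}.$$

Choose $j$ and all vertices of the route independently and uniformly. Let $\tau$ be the part of the route before the last layer. It determines the cells. Let $Q_{j,\tau}$ be the mixture over the last-layer vertices. Then (7) holds for every $\tau$.

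A unit *visits* cell $g$ if it belongs to $g$ and receives an intensity with $\sqrt\alpha\in I_j$. Put
$$b=\Big\lfloor\frac{\ln w}{4\varepsilon_1^2}\Big\rfloor,$$
and let $O$ be the event that some cell has more than $b$ visits.

**Step 1 (a cell with few visits reveals almost nothing).** Fix $j$ and $\tau$. Call a cell *capped* if its perturbation in (5) applies only during its first $b$ visits. Fix a cell $g$, and let every other cell be either unperturbed or capped with a fixed last vertex. Let $P'$ be the law when $g$ is unperturbed, and $P'_k$ the law when $g$ is capped with last vertex $k$.

Let $r_{tk}$ be the label of vertex $k$ in the last layer of graph $j$ for unit $t$, and let $Y_t$ be that unit's value. After $t$ units, the likelihood ratio of $P'_k$ to $P'$ is
$$\Lambda^k_t=\prod_{i\le t}(1+\xi_ir_{ik}).$$
Here, on the first $b$ visits to $g$,
$$\xi_i=\frac{\beta_j(\sqrt{\alpha_i})\,(Y_i-v_0)}{2v_0(1-v_0)},\qquad v_0=v_0(X_i,\alpha_i),$$
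and $\xi_i=0$ on all other units.

We have $|\xi_i|\le1$. Under $P'$, given the past, $X_i$ and $\alpha_i$, the variable $\xi_i$ has mean zero and second moment at most $2\varepsilon_1^2$. Dividing $(\Lambda^k_t)^2$ by $1+2\varepsilon_1^2$ at each of the first $b$ visits therefore gives a supermartingale. Hence
$$\mathbb E'(\Lambda^k_t)^2\le e^{2\varepsilon_1^2b}\le\sqrt w.$$

The average $\bar\Lambda_t=w^{-1}\sum_k\Lambda^k_t$ has increments $w^{-1}\xi_t\sum_k\Lambda^k_{t-1}r_{tk}$. The signs $r_{tk}$ are independent of each other and of the past. However $\alpha_t$ is chosen, it follows that
$$\mathbb E'|\bar\Lambda_t-\bar\Lambda_{t-1}|\le\frac1w\Big(\sum_k\mathbb E'(\Lambda^k_{t-1})^2\Big)^{1/2}\le w^{-1/4}.$$
Summing over $t$ gives $\mathrm{TV}\big(P',\,w^{-1}\sum_kP'_k\big)\le nw^{-1/4}/2$.

**Step 2 (all cells).** Let $Q'$ be the version of $Q_{j,\tau}$ with every cell capped. Switch the cells on one at a time. Step 1 and the convexity of total variation give $\mathrm{TV}(P_0,Q')\le Gnw^{-1/4}/2$.

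The laws $Q'$ and $Q_{j,\tau}$ agree outside $O$. Their distance is thus at most $Q'(O)\le P_0(O)+\mathrm{TV}(P_0,Q')$. Therefore
$$\mathrm{TV}(P_0,Q_{j,\tau})\le Gnw^{-1/4}+P_0(O).\tag{8}$$

**Step 3 (the procedure cannot aim at a cell).** Work under $P_0$, where the observations are independent of $(j,\tau)$. Let $a_{tj}(r)$ be the probability that $\sqrt{\alpha_t}\in I_j$, given the past and the interior labels $r$ of graph $j$ for unit $t$. Put $p_{tj}=\mathbb E_r\,a_{tj}(r)$, so that $\sum_jp_{tj}\le1$.

Given the past, $j$ and $\tau$, unit $t$ visits $g$ with probability
$$\lambda_{tg}=\frac1G\,\mathbb E_r\Big[a_{tj}(r)\prod_{i=1}^{D-2}\big(1+g_i\,r(k_{g_1\cdots g_{i-1}})\big)\Big].$$
Expand the product. The constant term is $p_{tj}/G$. Each of the other $G-1$ terms is $\pm1/G$ times a Fourier coefficient of $a_{tj}$. As $\tau$ varies, the index of that coefficient is uniform over at least $w$ distinct sets. By Parseval's identity, the squared coefficients sum to at most one. Hence
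$$\mathbb E_\tau|\lambda_{tg}-p_{tj}/G|\le w^{-1/2}.$$
Averaging also over $j$ and the observations,
$$\mathbb E\max_g\sum_{t\le n}\lambda_{tg}\le\frac n{mG}+\frac{nG}{\sqrt w}.\tag{9}$$

**Step 4 (no cell overflows).** Let $N_g$ be the number of visits to $g$. An indicator $I$ with conditional mean $\lambda$ satisfies $\mathbb Ee^I\le e^{(e-1)\lambda}$. Thus $\exp\big(N_g-(e-1)\sum_t\lambda_{tg}\big)$ has mean at most one, and
$$P_0\Big(N_g>b,\ \sum_t\lambda_{tg}\le b/4\Big)\le e^{-b/2}.$$
Combine this with Markov's inequality applied to (9), and then with (7) and (8):
$$\frac12\le\frac{4n}{mGb}+5Gnw^{-1/4}+Ge^{-b/2}.\tag{10}$$

**Step 5 (conclusion).** Suppose $n\le mGb/100$. Then the first term in (10) is at most $0.04$. Moreover,
$$Gn\lesssim4^D\varepsilon^{-5/2}\ln w\le w^{5/24}\ln w,$$
so the second term is $\lesssim w^{-1/24}\ln w$. For small $\varepsilon$ we have $b\ge4\ln w$, so the third term is at most $1/w$. Since $w\ge\varepsilon^{-12}$, this contradicts (10) for small $\varepsilon$. Therefore
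$$n>mGb/100\gtrsim2^D\varepsilon^{-5/2}\log d\gtrsim\Gamma\varepsilon^{-5/2}.\qquad\square$$

### C.4 The reference rates

*Proof of Proposition 1.*

**Step 1 (instances).** Let $X=(g,s)$ be uniform on $\{\pm1\}^{D-1}\times\{\pm1\}$, with cost $\alpha/2$ and $B=1/2$. In this proof, $h=480\varepsilon$. For centers $z_g\in[-1/4,1/4]$ and signs $\theta_g$, let
$$f_g(z)=\min\{-|z-z_g|,\ -h+\theta_g(z-z_g)/2\}.$$
Values are Bernoulli with mean $\alpha/2+f_g(s(\alpha-1))/8$. This mean is concave, 1-Lipschitz and lies in $[1/8,3/4]$.

The maximum of $f_g$ is $-2h/3$. The depth-$D$ tree that attains it everywhere has mean intensity one, so $\mathrm{OPT}_D\ge1/2-h/12$. On the wrong side of the center, where $\theta_g(z-z_g)\le0$, we have $f_g\le-h$.

Let $e$ be the fraction of users that a policy places on the wrong side. Then $V-C\le-h/12-he/24$. An $\varepsilon$-optimal policy thus has $e\le1/10$, and a successful procedure has $\mathbb Ee\le2/5$.

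**Step 2 (testing the signs).** Take the $\theta_g$ independent and uniform. Suppose flipping any one sign changes the law of the experiment by less than $1/5$ in total variation. Any intensity is on the wrong side for at least one value of $\theta_g$, so $\mathbb Ee>(1-1/5)/2=2/5$. This is a contradiction.

Flipping $\theta_g$ changes the mean by at most $h/4$, and only for users in group $g$ with $|s(\alpha-1)-z_g|<2h$. By the chain rule and Pinsker's inequality, some group must therefore have $\gtrsim h^{-2}$ such units in expectation. That expectation is at most $n2^{1-D}$, so $n\gtrsim2^D\varepsilon^{-2}$.

In a one-shot experiment, the law of the intensities does not depend on the centers or the signs. Choose each $z_g$ as the center of the least visited of $\gtrsim1/h$ disjoint intervals of length $4h$. The expected count is then $\lesssim hn2^{-D}$, so $n\gtrsim2^D\varepsilon^{-3}$.

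**Step 3 (one-shot upper bound).** Take the class $\Pi$ and the grid of Appendix B.4, and assign grid levels uniformly. Inverse propensity estimates have range and variance $\lesssim1/\varepsilon$. By Bernstein's inequality and a union bound, $\lesssim\Gamma\varepsilon^{-3}$ units estimate every value and cost in $\Pi$ within $\zeta=\varepsilon/8$, with probability at least $5/6$. The tree with the highest estimated value, among those with estimated cost at most $B+3\zeta$, is then $\varepsilon$-optimal. □
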